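\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How Many Cards Must a Hanabi Cheater Keep up Her Sleeve?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In solitaire Hanabi, a player goes through a deck of $N$ cards in a known order. She must play the values of each color in increasing order, and can store only a limited number of cards in hand. Deciding whether she can win is NP-complete. We ask how much larger a hand she needs in order to find a win efficiently.

We give a deterministic polynomial-time algorithm that wins with at most $(1+o(1))\ln N/\ln\ln N$ times the smallest possible hand size. When the numbers of colors and of copies of a card are unrestricted, this is optimal, including the leading constant, unless P${}={}$NP: for every $\varepsilon>0$, it is NP-hard to distinguish decks that can be won with a hand of one card from decks that need $(1-\varepsilon)\ln N/\ln\ln N$ cards. With at most two copies of each card, every constant ratio is still NP-hard to achieve. With polylogarithmically many colors, there is a quasi-polynomial-time approximation scheme.
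\end{abstract}

\section{Introduction}

An NP-hardness proof for a game tells us that perfect play is difficult under the exact rules. It often says little about a player who bends them. If the reduction works by leaving the player just short of some resource, then a little more of that resource might make the game easy.

The card game Hanabi is a good example. Baffier et al.~\cite{baffier} showed that it is hard even for a single cheating player who sees her own cards and the order of the deck. Her only remaining difficulty is the limit on the number of cards in hand, and their gadgets work by making her miss this limit by one card. A cheater who is willing to look at the deck may also be willing to hide a few cards up her sleeve. How many does she need in order to win, in polynomial time, every deck that can be won within the limit?

In this paper we answer this question asymptotically. On decks of $N$ cards it suffices to enlarge the hand by a factor of $(1+o(1))\ln N/\ln\ln N$, and in general the leading constant cannot be improved unless P${}={}$NP.

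\subsection{Rules of the Game}

Hanabi is a cooperative game designed by Antoine Bauza. Every card has one of five colors and a value from 1 to 5, and most cards come in several copies. The team tries to build the pile $1,2,3,4,5$ in every color. Each player holds a few cards that only her partners can see, and uses her turn to play a card, discard a card, or give a hint. A discarded card is lost. Thus, a card that arrives too early must either occupy a place in someone's hand or be given up in favor of a later copy.

\subsection{Related Work}

Most research on Hanabi concerns communication between the players (see~\cite{bard}). The solitaire model is due to Baffier et al.~\cite{baffier}. They proved NP-completeness for hand size at least two with two copies of each card, and for hand size one with three copies. They also solved the cases of one copy and of one color in nearly linear time, and gave a dynamic program that is exponential in both the hand size and the number of colors. For minimizing the hand size, their results exclude ratios below $2$, and treating the colors separately gives a ratio equal to the number of colors. We know of no better published bounds. Enlarging a buffer to obtain efficient algorithms has been studied for other problems, such as reordering buffers~\cite{bcu}.

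The quantity $\log N/\log\log N$ is familiar from congestion minimization. There it is achieved by the randomized rounding of Raghavan and Thompson~\cite{rt,raghavan}. Chuzhoy, Guruswami, Khanna and Talwar~\cite{cgkt} showed that it is optimal in directed graphs up to a constant factor, unless NP has randomized $n^{O(\log\log n)}$-time algorithms. Chuzhoy and Naor~\cite{cn} proved superconstant hardness for the related problem in which every job selects one of several time intervals. See~\cite{sandeep} for similar results on vector scheduling.

We use several of these ideas. The last step of our main algorithm is the standard rounding, and the auxiliary Lemmas~\ref{lem:choice} and~\ref{lem:intervals} adapt the label cover reductions of this line of work. Our dynamic program rounds monotone load profiles, an idea used for unsplittable flow by Bansal et al.~\cite{bces}.

Two obstacles are specific to Hanabi. First, a single color can hold many cards at once, and as a result the natural linear program has a polynomial integrality gap. We overcome this with a repair procedure built on the lazy strategy of~\cite{baffier}. Second, a color with no cards in hand remembers only the height of its pile, and a higher pile is never worse. A reduction must nevertheless make the color commit to one of many incomparable options, even against a player with a much larger hand.

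\subsection{Model and Definitions}

We use the model of~\cite{baffier}. Write $[n]=\{1,\dots,n\}$. A \emph{deck} $\sigma$ is a sequence of $N$ cards, each with a \emph{value} in $[n]$ and a \emph{color} in $[c]$. Its \emph{multiplicity} $r$ is the largest number of copies of a card. We assume that each of the $cn$ possible cards appears, so $cn\le N$.

The player knows $\sigma$ and starts with an empty hand. In turn $t$ she draws the $t$-th card and discards, stores or plays it. After playing it she may also play stored cards. In each color the values must be played in the order $1,2,\dots,n$, and a play sequence is \emph{winning} if it completes every color. \emph{Time $t$} is the end of turn $t$, and time $0$ is the start of the game. The \emph{hand size} of a play sequence is the largest number of cards stored at any time. We write $h^*=h^*(\sigma)$ for the smallest hand size of a winning play sequence, and put
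\[
\psi(N)=\frac{\ln N}{\ln\ln N}.
\]
An algorithm has \emph{ratio} $\alpha$ if it always finds a winning play sequence of hand size at most $\alpha h^*$.

\subsection{Results and Organization}

Section~\ref{sec:sched} describes play sequences by the turns in which the values are played. Section~\ref{sec:repair} gives the repair procedure for one color, which we use in Section~\ref{sec:general} to obtain the ratio $(1+o(1))\psi(N)$. Section~\ref{sec:few} gives an approximation scheme whose exponent does not depend on the hand size. Section~\ref{sec:hard} contains the matching lower bound and the result for two copies. The latter implies, in particular, hardness of the case of hand size one and $r=2$, which was left open in~\cite{baffier}. Table~\ref{tab} lists the results.

\begin{table}[htb]
\centering
\begin{tabular}{|c||c|c|c|}\hline
Case Studied & Ratio & Complexity & Reference\\ \hline
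General case & $(1+o(1))\psi(N)$ & polynomial time & Theorem~\ref{thm:alg}\\
$c\le(\log N)^{O(1)}$ & $1+\varepsilon$ & quasi-polynomial time & Theorem~\ref{thm:few}\\ \hline
General case & $(1-\varepsilon)\psi(N)$ & NP-hard & Theorem~\ref{thm:hard}\\
$r=2$, unrestricted $c$ & any constant & NP-hard & Theorem~\ref{thm:two}\\ \hline
\end{tabular}
\caption{Approximating the smallest hand size, for any fixed $\varepsilon>0$. Both hardness results hold already for decks with $h^*\le1$.}
\label{tab}
\end{table}

\section{Schedules}\label{sec:sched}

We begin by fixing one color. Let $\nxt(v,t)$ be the first position after $t$ that contains value $v$ in this color, or $N+1$ if there is none. If value $v$ is assigned to turn $T_v\in[N]$, we say that it \emph{waits} at time $t$ if
\[
t<T_v<\nxt(v,t).
\]
In words, $v$ has not been played yet and no further copy will arrive in time.

A \emph{schedule} for a range of consecutive values assigns them nondecreasing turns so that no value waits at time $0$. Unless stated otherwise, the range is $[n]$. The \emph{load} $\lambda_T(t)$ of a schedule $T$ is the number of values that wait at time $t$. Note that $\lambda_T(0)=\lambda_T(N)=0$.

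We call a play sequence \emph{eager} if it keeps exactly one copy of each card, discards all others, and plays every kept card as soon as possible. An eager sequence plays value $v$ in the turn in which it draws the last of the kept copies of $1,\dots,v$. Any winning play sequence can be made eager without increasing its hand size.

\begin{lemma}\label{lem:sched}
We have $h^*\le h$ if and only if there are schedules, one per color, whose total load is at most $h$ at all times. Given such schedules, a winning play sequence of hand size at most $h$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Given a winning play sequence, assign each value to the turn in which it is played. A value that waits at time $t$ is then in hand at time $t$.

Conversely, given the schedules, keep the last copy of each value $v$ at or before position $T_v$, and play eagerly. Then $v$ is played by turn $T_v$. If it is in hand at time $t$, then $t<T_v$ and no copy lies in $(t,T_v]$, so $v$ waits at time $t$.
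\end{proof}

\section{Lazy Repair for One Color}\label{sec:repair}

In this section we fix one color and an integer $h\ge1$. We replace the condition that the load is at most $h$ by implications that involve only two values each. A schedule that satisfies the implications may still have a large load, but we show that it can be repaired.

The implications come from applying the lazy strategy of~\cite{baffier} to every prefix of the deck and every prefix of the values.

\begin{quotation}
\noindent\textbf{Lazy deadlines.} Let $q\in[n]$ and $b\in[N]$, and put $D(q+1)=b$. For $v=q,q-1,\dots,1$, let $D(v)$ be the largest turn not exceeding $D(v+1)$ such that $D(v),\dots,D(q)$ is a schedule for the values $v,\dots,q$ with load at most $h$ at all times. If for some $v$ there is no such turn, the pair $(q,b)$ is \emph{infeasible}. Otherwise it is \emph{feasible}, and we denote the resulting schedule for $1,\dots,q$ by $D_{q,b}$.
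\end{quotation}

All these deadlines can be computed in polynomial time. We call a schedule $T$ \emph{consistent} if, whenever $T_q\le b$, the pair $(q,b)$ is feasible and $T_v\le D_{q,b}(v)$ for all $v\le q$.

\begin{lemma}\label{lem:consistent}
Every schedule with load at most $h$ at all times is consistent.
\end{lemma}

\begin{proof}
Let $T$ be such a schedule, and let $T_q\le b$. We use downward induction on $v\le q$. Suppose that $D(u)$ exists and $T_u\le D(u)$ for $v<u\le q$. It suffices to show that $T_v$ is a candidate for $D(v)$.

We have $T_v\le D(v+1)$, and $v$ does not wait at time $0$ when assigned to $T_v$. The load increases only at times $t$ at which $v$ waits. At such a time, any $u>v$ that waits under $D$ satisfies
\[
t<T_v\le T_u\le D(u)<\nxt(u,t),
\]
so it also waits under $T$. Hence the load at time $t$ is at most $\lambda_T(t)\le h$.
\end{proof}

\begin{lemma}[Repair]\label{lem:repair}
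Given a consistent schedule $T$ and a number $g>0$, we can find in polynomial time a schedule $T'$ such that, for all $t$,
\[
\lambda_{T'}(t)\le\min\Big\{\,g+h,\ \Big(1+\frac hg\Big)\lambda_T(t)\Big\}.
\]
\end{lemma}

\begin{proof}
Call a time $t$ \emph{light} if $\lambda_T(t)\le g$. Times $0$ and $N$ are light. For any two consecutive light times $a<b$, consider the values that $T$ assigns to turns in $(a,b]$. If there are any, let $q$ be the largest, and put $T'_v=D_{q,b}(v)$ for each of them. By consistency,
\[
a<T_v\le T'_v\le b .
\]
Thus no value moves earlier or leaves its interval $(a,b]$. Since each $D_{q,b}$ is nondecreasing, $T'$ is a schedule.

Let $t$ be light. Then $T'_v>t$ if and only if $T_v>t$. Together with $T_v\le T'_v$, this shows that a value that waits at $t$ under $T'$ also waits under $T$. Hence $\lambda_{T'}(t)\le\lambda_T(t)\le g$.

Now let $t$ lie strictly between consecutive light times $a$ and $b$, and consider the values that wait at $t$ under $T'$. None of them has $T'_v\le a$. At most $h$ have $T'_v\in(a,b]$, because these values follow a single schedule $D_{q,b}$. Each of the others satisfies
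\[
b<T_v\le T'_v<\nxt(v,t)\le\nxt(v,b),
\]
so it waits at the light time $b$ under $T$. There are at most $g$ such values. Therefore $\lambda_{T'}(t)\le g+h$. This also gives the second bound, since $\lambda_T(t)>g$.
\end{proof}

\section{General Case Algorithm}\label{sec:general}

We now allow any number of colors. For an integer $h\ge1$ we define a linear program $\mathrm{LP}(h)$. It has a variable $x^i_{v,t}$ for each color $i$, value $v$ and time $t\in\{0,\dots,N\}$, which is meant to indicate that $T_v\le t$ in color $i$. A superscript $i$ on $D$ or $\nxt$ also refers to color $i$. The constraints are
\begin{align}
&0=x^i_{v,0}\le x^i_{v,1}\le\dots\le x^i_{v,N}=1, \label{lp1}\\
&x^i_{v+1,t}\le x^i_{v,t} &&\text{if } v<n, \label{lp2}\\
&x^i_{q,b}=0 &&\text{if $(q,b)$ is infeasible in color $i$}, \label{lp3}\\
&x^i_{q,b}\le x^i_{v,D^i_{q,b}(v)} &&\text{if $(q,b)$ is feasible in color $i$ and $v\le q$}, \label{lp4}\\
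&\textstyle\sum_{i,v}\big(x^i_{v,\nxt^i(v,t)-1}-x^i_{v,t}\big)\le h &&\text{for all } t. \label{lp5}
\end{align}
For the indicator variables of schedules, the left side of~\eqref{lp5} is the total load at time $t$. Thus, by Lemmas~\ref{lem:sched} and~\ref{lem:consistent}, $\mathrm{LP}(h)$ has a solution whenever $h\ge h^*$.

\begin{lemma}\label{lem:threshold}
From a solution of $\mathrm{LP}(h)$ we can compute in polynomial time, for each color, a distribution on polynomially many consistent schedules, such that the expected total load is at most $h$ at all times.
\end{lemma}

\begin{proof}
Fix a color and omit its superscript. Choose $\theta$ uniformly in $(0,1]$ and let $T_v=\min\{t: x_{v,t}\ge\theta\}$. There are at most $nN$ outcomes. By~\eqref{lp1}, $T_v\le t$ if and only if $x_{v,t}\ge\theta$. By~\eqref{lp2}, $T$ is nondecreasing.

If $T_q\le b$, then $x_{q,b}\ge\theta>0$. So $(q,b)$ is feasible by~\eqref{lp3}, and $T_v\le D_{q,b}(v)$ for all $v\le q$ by~\eqref{lp4}. In particular $(q,T_q)$ is feasible, so a copy of $q$ appears by position $T_q$. Hence $T$ is a consistent schedule. Finally, $v$ waits at time $t$ with probability $x_{v,\nxt(v,t)-1}-x_{v,t}$, and~\eqref{lp5} bounds the expected total load.
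\end{proof}

\begin{theorem}\label{thm:alg}
There is a deterministic polynomial-time algorithm that, for every deck of $N$ cards, finds a winning play sequence of hand size at most $(1+o(1))\,\psi(N)\,h^*$. The $o(1)$ term depends only on $N$.
\end{theorem}

\begin{proof}
We may assume that $N$ is large. We have $h^*=0$ exactly when every color contains $1,\dots,n$ as a subsequence, and this case is solved greedily. Otherwise, let $h\ge1$ be the smallest integer for which $\mathrm{LP}(h)$ has a solution. Then $h\le h^*\le N$.

Put $\delta=1/\lceil\ln\ln N\rceil$ and $B=(1+\delta)h$. Independently for each color $i$, draw a schedule from Lemma~\ref{lem:threshold} and apply Lemma~\ref{lem:repair} with $g=\delta h$. The loads $\Lambda_i(t)$ of the repaired schedules satisfy
\[
0\le\Lambda_i(t)\le B
\qquad\text{and}\qquad
\sum_i\E\,\Lambda_i(t)\le\Big(1+\frac1\delta\Big)h=\frac B\delta .
\]

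Let $\zeta=\ln N/(\ln\ln N)^2$. Choose a rational $\rho>1$ with $O(\log N)$ bits such that $z=\rho^B$ lies in $[\zeta,2\zeta]$. By convexity, $\rho^y\le1+(z-1)y/B$ for $y\in[0,B]$. Hence, by independence, the potential $\Phi=\sum_{t=1}^N\prod_i\rho^{\Lambda_i(t)}$ satisfies
\[
\E\,\Phi\le\sum_{t=1}^N\prod_i\exp\Big(\frac{z\,\E\,\Lambda_i(t)}{B}\Big)\le Ne^{z/\delta}.
\]
We fix the schedules one color at a time, always choosing an outcome that does not increase the conditional expectation of $\Phi$. These expectations can be computed exactly in polynomial time, since each color has polynomially many outcomes and all loads are integers of value at most $N$. At the end $\Phi\le Ne^{z/\delta}$, so for every $t$,
\[
\sum_i\Lambda_i(t)\le B\cdot\frac{\ln N+z/\delta}{\ln z}.
\]
Here $B=(1+o(1))h$, $z/\delta=o(\ln N)$ and $\ln z=(1-o(1))\ln\ln N$. Lemma~\ref{lem:sched} completes the proof.
\end{proof}

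\section{Few Colors}\label{sec:few}

The real game has only five colors. When $c$ is small we can come arbitrarily close to $h^*$ in quasi-polynomial time, however large $h^*$ is. We use dynamic programming over intervals of turns, and record rounded loads in place of the cards in hand.

Fix $0<\varepsilon\le1$. Let $d=\lceil\log_2N\rceil$ and $\eta=\varepsilon/(4d+2)$, so that $(1+\eta)^{2d+1}\le1+\varepsilon$. A \emph{profile} is a nondecreasing function on an initial range of times, each of whose values is $0$ or a power of $1+\eta$ in $[1,2N]$. A profile is determined by the times at which it passes each possible value, so there are $N^{O(\varepsilon^{-1}\log^2N)}$ profiles.

Halve $(0,N]$ recursively to obtain a binary tree of intervals of depth at most $d$. For vectors $p\le q$ in $\{0,\dots,n\}^c$, a \emph{plan from $p$ to $q$ on $(a,b]$} consists of a schedule for the values $p_i+1,\dots,q_i$ of each color $i$, using only turns in $(a,b]$. Its total load $\lambda$ is nondecreasing on $[0,a]$ and vanishes from time $b$ on.

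Given a target $H$, the table has an entry $(a,b,p,q,F,G)$ for every interval $(a,b]$ of the tree, all $p\le q$, and all profiles $F$ on $[0,a]$ and $G$ on $[0,b]$. An accepted entry will certify that some plan from $p$ to $q$ on $(a,b]$ satisfies
\begin{equation}\label{eq:dp}
\lambda\le F\ \text{ on }[0,a],\qquad \lambda+G\le H\ \text{ on }[a,b-1].
\end{equation}
Thus $G$ reserves room for the values that are played after turn $b$. We fill the table as follows.

\begin{itemize}
\item If $b=a+1$, there is only one candidate for the plan. We accept if it is a plan and satisfies~\eqref{eq:dp}.
\item If $(a,b]$ is split at $a'$, we accept if there are accepted entries $(a,a',p,p',F_1,G_1)$ and $(a',b,p',q,F_2,G)$ with $F\ge F_1+F_2$ on $[0,a]$ and $G_1\ge G+F_2$ on $[0,a']$.
\end{itemize}

\begin{theorem}\label{thm:few}
For $0<\varepsilon\le1$, a winning play sequence of hand size at most $(1+\varepsilon)h^*$ can be found in time $(n+1)^{3c}\,N^{O(\varepsilon^{-1}\log^2N)}$.
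\end{theorem}

\begin{proof}
Accepted entries satisfy~\eqref{eq:dp} by induction. Indeed, concatenate the plans of the two children, with loads $\lambda_1$ and $\lambda_2$. On $[0,a]$ we have $\lambda_1+\lambda_2\le F$. On $[a,a'-1]$ we have $\lambda_1+\lambda_2+G\le\lambda_1+G_1\le H$. On $[a',b-1]$ we have $\lambda_1=0$ and $\lambda_2+G\le H$. Hence an accepted root entry from $(0,\dots,0)$ to $(n,\dots,n)$ gives schedules of total load at most $H$.

We claim that such an entry is accepted if $H=(1+\varepsilon)h^*$. Take optimal schedules, and let $\lambda_I$ be the total load of the values that they assign to turns in $I$. They determine $p$ and $q$ at every node $I=(a,b]$. Below, rounding means increasing each positive value to the nearest power of $1+\eta$.

Define $F$ from the bottom up, by rounding $\lambda_I$ at a leaf and $F_1+F_2$ at an internal node. Then $F\le(1+\eta)^{d+1}\lambda_I$ on $[0,a]$. Define $G$ from the top down: it is zero at the root, a right child inherits it, and a left child gets the rounding of $G+F_2$. By induction, at depth $l$ we have $G\le(1+\eta)^{d+1+l}\lambda_{(b,N]}$ on $[0,b]$. All values are at most $(1+\varepsilon)h^*\le2N$, so these functions are profiles. At a leaf,
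\[
\lambda_I(a)+G(a)\le(1+\eta)^{2d+1}\big(\lambda_I(a)+\lambda_{(b,N]}(a)\big)\le H.
\]
So all these entries are accepted, which proves the claim.

We try $H=(1+\varepsilon)h$ for $h=0,1,2,\dots$ and stop at the first success. At each node we enumerate three vectors and a constant number of profiles, which gives the running time.
\end{proof}

\section{Hardness of Approximation (Many Colors)}\label{sec:hard}

In this section we show that Theorem~\ref{thm:alg} is optimal when $c$ and $r$ are unrestricted.

\begin{theorem}\label{thm:hard}
For every fixed $0<\varepsilon<1$ and integer $h\ge1$, it is NP-hard to distinguish decks with $h^*\le h$ from decks with $h^*\ge(1-\varepsilon)\,\psi(N)\,h$.
\end{theorem}

The reduction goes through the following problem. A \emph{choice instance} has $c$ agents and $m$ resources. Each agent has a list of $K$ \emph{options}, which are sets of resources, and must choose one. The \emph{congestion} of the instance is the minimum, over all choices, of the largest number of agents that use a common resource.

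Each agent will become a color with $K$ parallel tracks through the deck, one per option. Whenever the deck tests a resource, a color must hold cards if its track uses that resource. The player can always let a color fall back to a slower track, but her hand is too small to move it to a faster one. Hence, if the tests are repeated often enough, there is a full round in which no color changes its track. We first obtain hard choice instances, and then build the deck.

\subsection{Hard choice instances}

A \emph{label cover} instance consists of a bipartite multigraph $(U,W,E)$ without isolated vertices, positive edge weights of sum $1$, an alphabet $\Sigma$, and a partial map $\pi_e\colon\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=uw$, where $u\in U$, if $\pi_e$ maps the label of $u$ to that of $w$. The \emph{value} of the instance is the largest total weight that a labeling satisfies. Its size $s$ bounds $|U|$, $|W|$, $|E|$ and $|\Sigma|$. We use two known results.

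\begin{theorem}\label{thm:lc}
\begin{enumerate}
\item[(a)] {\rm(Dinur and Steurer~\cite[Corollary~1.4]{ds})} It is NP-hard to distinguish instances of value $1$ from instances of value at most $1/\log s$.
\item[(b)] {\rm(\cite{almss,raz})} For every $\gamma>0$ there is a fixed alphabet over which it is NP-hard to distinguish value $1$ from value at most $\gamma$.
\end{enumerate}
\end{theorem}

Call a label $\alpha$ of $u\in U$ \emph{admissible} if $\pi_e(\alpha)$ is defined on all edges at $u$ and agrees on parallel edges. We then write $\pi_{uw}(\alpha)$ for its \emph{projection} to a neighbor $w$. A labeling that satisfies all edges uses only admissible labels, so we may assume that every $u$ has one. We list the admissible labels of $u$ as $\alpha_{u,1},\dots,\alpha_{u,K}$, where $K=|\Sigma|$, repeating labels if necessary.

\begin{lemma}\label{lem:choice}
From a label cover instance of size $s$ and an integer $1\le L\le s$ we can build, in time polynomial in $s(16L)^L$, a choice instance with $c,K\le s$ and $m=O(s^5(16L)^L)$. Its congestion is at most $1$ if the value is $1$, and at least $L$ if the value is at most $1/(8L)$.
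\end{lemma}

\begin{proof}
Take a prime $P$ with $4s\le P\le8s$, and view $\Sigma$ as a subset of $\mathbb Z_P$. For $w\in W$, let $\mu_w(e)$ be the fraction of the weight at $w$ that is carried by $e$. Taking $\lfloor2P\mu_w(e)\rfloor$ copies of each edge at $w$ gives at least $2P-|E|\ge P$ entries. Keep $P$ of them, as a list indexed by $\mathbb Z_P$.

A \emph{sample} consists of a vertex $w\in W$ and elements $\beta_0,\beta_1,\xi_0,\xi_1\in\mathbb Z_P$ with $\xi_1\ne0$. For $l\in[2L]$, let $u_l\in U$ be the endpoint of the edge with index $\beta_0+l\beta_1$ in the list of $w$. The sample also defines the hash function $f(y)=((\xi_0+\xi_1y)\bmod P)\bmod4L$.

A resource is a sample together with an injective map $\varphi$ from an $L$-element subset of $[2L]$ to $\{0,\dots,4L-1\}$. There are at most $sP^4\,4^L(4L)^L$ resources. The agents are the vertices of $U$. Option $j$ of agent $u$ contains a resource if some $l$ in the domain of $\varphi$ has $u_l=u$ and $f(\pi_{uw}(\alpha_{u,j}))=\varphi(l)$.

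Suppose that a labeling satisfies all edges, and let the agents choose accordingly. In any sample, all the $u_l$ project to the label of $w$ and so have the same hash value. Since $\varphi$ is injective, each resource is used by at most one agent.

Now suppose that the value is at most $1/(8L)$, and fix any choice of options. There is a vertex $w$ at which no label is the projection along more than a $1/(8L)$ fraction of the weight. Otherwise, giving every $w$ its most popular label would exceed the value. Each label therefore accounts for at most a $1/(4L)$ fraction of the list of $w$.

Take a uniformly random sample at $w$. For $l\ne l'$, the two list indices are independent and uniform, so the projections from $u_l$ and $u_{l'}$ coincide with probability at most $1/(4L)$. Distinct projections have the same hash value with probability at most $1/(4L)$~\cite{cw}. The expected number of pairs with equal hash values is thus at most $\binom{2L}2/(2L)<L$.

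Fix a sample with fewer than $L$ such pairs, and delete one index from each pair. At least $L$ indices remain. Their hash values are distinct, and hence so are their agents. Let $\varphi$ map $L$ of these indices to their hash values. The resulting resource is used by $L$ agents.
\end{proof}

\subsection{From choices to decks}

Fix a choice instance with resources $0,\dots,m-1$, and integers $h,L\ge1$. We build a deck with one color per agent. A \emph{run} is a range of consecutive values of one color. Whenever we put a run in the deck, we list it in increasing order.

\medskip\noindent\textbf{Blocks.} The values of each color are divided into $M=2cKm$ consecutive \emph{blocks}. Block $b$ consists of three runs $X_b$, $Y_b$, $Z_b$, in increasing order of value, with $|X_b|=|Z_b|=Lh$ and $|Y_b|=h$.

\medskip\noindent\textbf{Tracks.} The deck is a concatenation of \emph{steps} $\tau=1,\dots,M+K-1$. In every color, block $b$ appears $K$ times: its copy on \emph{track} $j\in[K]$ lies in step $b+j-1$.

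\medskip\noindent\textbf{Step gadget.} Step $\tau$ \emph{tests} resource $\tau\bmod m$. It has a \emph{front} and a \emph{back}, and the time between them is its \emph{checkpoint}. Consider a block $b$ of color $i$ that appears in this step, on track $j$. If option $j$ of agent $i$ contains the tested resource, we put $Y_b$ in the front and $X_bZ_b$ in the back. Otherwise we put $X_bY_bZ_b$ in the back. In the back, the blocks of each color are listed in \emph{decreasing} order of $b$. The remaining ordering is arbitrary. For example, if $K=3$ and only option $2$ contains the resource, then one color looks as follows in a typical step:
\[
Y_{\tau-1}\ \ \Big|\ \
\underbrace{X_\tau\,Y_\tau\,Z_\tau}_{\text{track }1}\ \
\underbrace{X_{\tau-1}\,Z_{\tau-1}}_{\text{track }2}\ \
\underbrace{X_{\tau-2}\,Y_{\tau-2}\,Z_{\tau-2}}_{\text{track }3}.
\]
The deck has multiplicity $K$, and its length is
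\begin{equation}\label{eq:N}
N=cKM(2L+1)h=2c^2K^2m(2L+1)h .
\end{equation}
It is important for the leading constant that $N$ is linear in $m$.

\begin{lemma}\label{lem:complete}
If the congestion is at most $1$, then $h^*\le h$.
\end{lemma}

\begin{proof}
In each color, use only the track of the chosen option. Then every block is completed within its step. A color stores cards only if its option contains the tested resource, in which case it stores the $h$ cards of $Y_b$. In each step this happens for at most one color.
\end{proof}

For the converse we use the fact that a long run does not fit in the hand.

\begin{observation}\label{obs:run}
Consider an eager play sequence with hand size less than $Lh$, and a run of $Lh$ values that directly follows a value $v$. Some kept card of the run is drawn after $v$ is played.
\end{observation}

\begin{proof}
Value $v$ is played in a turn $t$ in which a card of value at most $v$ is drawn. If no kept card of the run is drawn later, then all $Lh$ of them are in hand at time $t-1$.
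\end{proof}

\begin{lemma}\label{lem:sound}
If $h^*<Lh$, then the congestion is less than $L$.
\end{lemma}

\begin{proof}
Fix an eager winning play sequence with hand size less than $Lh$, and consider one color.

By Observation~\ref{obs:run}, a kept card of $Z_b$ is drawn after all of $Y_b$ has been played. So block $b$ is completed in a turn in which a card of $Z_b$ is drawn. This turn lies in the back of some step $\tau_b$, and the card lies on track $j_b=\tau_b-b+1\in[K]$.

For $b<M$, the same observation shows that a kept card of $X_{b+1}$ is drawn after that turn. If block $b+1$ appears in step $\tau_b$, then $X_{b+1}$ precedes $Z_b$ there. Hence this card is drawn in the back of a step later than $\tau_b$, and no later than step $\tau_{b+1}$. It follows that $\tau_{b+1}>\tau_b$, that is,
\[
j_1\le j_2\le\dots\le j_M .
\]

If $j_b=j_{b+1}=j$, call step $\tau_{b+1}=\tau_b+1$ \emph{steady with track $j$}. In this case the above card of $X_{b+1}$ is drawn in the back of step $\tau_{b+1}$, and block $b+1$ is completed there. So all of $Y_{b+1}$ is played in the back of this step. If option $j$ contains the tested resource, the back contains no card of $Y_{b+1}$. These $h$ cards must then be in hand at the checkpoint.

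The sequence $(j_b)$ changes at most $K-1$ times. So at least $M-K$ of the $M+K-1$ steps are steady, and at most $2K-1$ are not. Moreover, two consecutive steady steps complete consecutive blocks, so they have the same track.

Now divide the first $M$ steps into $2cK$ rounds of $m$ consecutive steps. Since $c(2K-1)<2cK$, there is a round in which every step is steady for every color. Let each agent choose the option given by its track in this round. The round tests every resource, and a resource used by $L$ agents would force $Lh$ cards into the hand at its checkpoint. Hence there is no such resource.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose a constant $C>0$ with $C/(C+9)>1-\varepsilon$. Given an instance of Theorem~\ref{thm:lc}(a) of large size $s$, put $L=\lfloor C\psi(s)\rfloor$. Then $1/\log s\le1/(8L)$ and $(16L)^L=s^{C+o(1)}$. Apply Lemma~\ref{lem:choice} and build the deck. By~\eqref{eq:N}, we have $N\le s^{C+9+o(1)}$, and the reduction takes polynomial time.

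By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, value $1$ gives $h^*\le h$, and value at most $1/\log s$ gives $h^*\ge Lh$. Since $\psi$ is eventually increasing, $\psi(N)\le(C+9+o(1))\psi(s)$. Therefore $L\ge(1-\varepsilon)\psi(N)$ for large $s$.
\end{proof}

\noindent\textbf{Remark.} The construction also shows why our algorithm needs the lazy deadlines. Take one agent with $K$ disjoint singleton options, and let $m=h=K$ and $L=1$. Then $N=6K^4$, and $h^*\ge K$ by Lemma~\ref{lem:sound}. A uniformly random track has expected load at most $1$ at all times. Thus, if \eqref{lp3} and~\eqref{lp4} are replaced by the requirement that no value is played before its first copy, the linear program has integrality gap $\Omega(N^{1/4})$, even for one color.

\subsection{Two copies of each card}

The decks above have many copies of each card. With a different gadget, two copies suffice to defeat a sleeve of any constant size.

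\begin{theorem}\label{thm:two}
For every fixed integer $L\ge2$, it is NP-hard to distinguish decks with $h^*\le1$ from decks with $h^*\ge L$, even if $r=2$ and $n$ is a constant that depends only on $L$.
\end{theorem}

We reduce from the interval selection problem of Chuzhoy and Naor~\cite{cn}. We need the intervals of each job to be disjoint, so we include a short version of their layered construction.

\begin{lemma}\label{lem:intervals}
For every $L\ge2$ there is a constant $K$ such that the following holds. Given jobs with $K$ pairwise disjoint intervals each, all endpoints being distinct, it is NP-hard to distinguish between these cases:
\begin{enumerate}
\item[(i)] one interval per job can be selected so that the selected intervals are disjoint;
\item[(ii)] every selection of one interval per job contains $L$ nested intervals.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an instance of Theorem~\ref{thm:lc}(b) with $\gamma=1/L^2$ and $K=|\Sigma|$. We build intervals on levels $0,\dots,L$, with those on the same level disjoint. An interval on level $l$ has a \emph{tag} $(w,Q)$, where $w\in W$ and $Q$ is a set of $l$ labels. Level $0$ has one interval with tag $(w,\emptyset)$ for each $w$. These intervals belong to no job.

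To build level $l+1$, consider every $u\in U$ and every sequence $J_1,\dots,J_K$ of intervals on level $l$, with repetitions allowed. Let $(w_j,Q_j)$ be the tag of $J_j$. If, for all $j$, the vertex $w_j$ is adjacent to $u$ and $\pi_{uw_j}(\alpha_{u,j})\notin Q_j$, we create a job \emph{of $u$}. Its $j$-th interval is a new interval in the interior of $J_j$. The tag of this interval is obtained from $(w_j,Q_j)$ by adding the \emph{new label} $\pi_{uw_j}(\alpha_{u,j})$ to $Q_j$. Since $K$ and $L$ are constants, the construction takes polynomial time.

Suppose that a labeling satisfies all edges. Let each job of $u$ select an interval whose index corresponds to the label of $u$. Then the new label of a selected interval with tag $(w,Q)$ is the label of $w$. Two intersecting intervals are nested, so they have the same $w$ and different new labels. Hence they are not both selected, and (i) holds.

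Now suppose that the value is at most $\gamma$, and fix any selection. Call an interval \emph{full} if all intervals of positive level that contain it, including itself, are selected. Let $W_l$ be the set of vertices that occur in the tag of a full interval on level $l$. Then $W=W_0\supseteq W_1\supseteq\dots\supseteq W_L$.

Fix $l<L$ and put $S=W_l\setminus W_{l+1}$. For each $w\in S$, pick a full interval on level $l$ with tag $(w,Q_w)$. We claim that every $u$ has an admissible label whose projection lies in $Q_w$ for all its neighbors $w\in S$. If not, then each $\alpha_{u,j}$ fails at some neighbor $w_j\in S$, and the intervals picked for $w_1,\dots,w_K$ define a job of $u$. The selected interval of this job is full, so some $w_j$ lies in $W_{l+1}$, a contradiction.

For $l=0$ the claim shows that no edge meets $S$. For $l\ge1$, give every $u$ the label from the claim and every $w\in S$ a random label from $Q_w$. Each edge at $S$ is satisfied with probability $1/l$, so these edges have total weight at most $l\gamma$. Since $\sum_{l<L}l\gamma<1$, the set $W_L$ is nonempty, and (ii) holds.
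\end{proof}

\noindent\textbf{Job gadget.} Each job gets its own color. Let $I_1,\dots,I_K$ be its intervals from left to right. In increasing order, the values of this color are
\[
A_1,\ y_1,\ A_2,\ y_2,\ \dots,\ A_K,\ y_K,\ A_{K+1},
\]
where each $A_j$ is a run of length $L$ and each $y_j$ is a single value. We write the deck by sweeping over the endpoints of all jobs from left to right. At the left end of $I_j$ we append $y_j$. At its right end we append $A_j,\,A_{j+1},\,y_j$, in this order. Every card appears at most twice, and $n=(K+1)L+K$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Suppose that (i) holds, and consider a job that selects $I_k$. For $j<k$, play $A_j$ and $y_j$ at the right end of $I_j$. Store $y_k$ at the left end of $I_k$, and play $A_k$, $y_k$ and $A_{k+1}$ at its right end. For $j>k$, play $y_j$ at the left end of $I_j$ and $A_{j+1}$ at its right end. This color stores one card, and only during $I_k$. The selected intervals are disjoint, so $h^*\le1$.

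Conversely, take an eager winning play sequence with hand size less than $L$, and consider one color. Suppose that it keeps the second copy of $y_j$. Then it cannot keep all of $A_{j+1}$ from the right end of $I_j$, because these $L$ cards would be in hand just before $y_j$ is drawn. So it keeps some card of $A_{j+1}$ from the right end of $I_{j+1}$. For $j=K$ this is impossible, and therefore the first copy of $y_K$ is kept.

Let $k$ be the smallest index for which the first copy of $y_k$ is kept. Some kept card of $A_k$ is drawn at the right end of $I_k$: for $k>1$ this was just shown, and $A_1$ appears nowhere else. Hence $y_k$ is in hand throughout the interior of $I_k$. Let the job select $I_k$. Since the hand size is less than $L$, the resulting selection does not contain $L$ nested intervals. Thus (ii) implies $h^*\ge L$.
\end{proof}

\section{Conclusions}

Unless P${}={}$NP, the best polynomial-time ratio for the hand size in general solitaire Hanabi is asymptotically $\ln N/\ln\ln N$. In particular, the difficulty of hand management found by Baffier et al.\ persists when the hand limit is relaxed by any constant factor, even with two copies of each card.

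Two questions remain. For constant multiplicity, we have excluded every constant ratio, but our best upper bound is the general one. What is the right ratio in this case? For a constant number of colors, can the approximation scheme of Theorem~\ref{thm:few} be made to run in polynomial time?

\end{document}
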